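# Matching Regret Lower Bounds for Ensemble Sampling Value Iteration in Long-Horizon Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

ES-LSVI is an ensemble sampling algorithm for linear Markov decision processes (MDPs). With dimension $d$, horizon $H$ and $T=KH$ steps, its known leading regret terms are $\widetilde O(d^2H^{3/2}\sqrt T)$ in the absolute mode and $\widetilde O(d^2H^2\sqrt T)$ in the signed mode. We prove that both are tight up to logarithms when $H\ge d$. The lower bounds hold for every noise scale, every ensemble size $m\ge d$, and every truncation threshold that meets the boundedness condition of the existing analysis, whose ridge parameter and threshold ratio we keep. They use smallest-index tie-breaking, exponentially many actions, and initial states chosen from past trajectories. They require $K\ge(dH)^8$ and $d\gtrsim\log(dHKm)$.

The main step concerns the operator that keeps the value estimates bounded. We make the agent store $\Omega(d^2)$ bits of its own transition noise in each of $\Omega(H)$ Gram matrices, and the operator feeds these bits back into the regression targets. The regression error then reaches order $dH$ at all of these steps at once, for every member.

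## 1 Introduction

Ensemble sampling explores by keeping several perturbed models and following a random one in each episode (Osband et al., 2016; Lu and Van Roy, 2017). Its regret in linear bandits matches that of Thompson sampling (Janz et al., 2026). Anonymous (2027) extended the method to linear MDPs as ES-LSVI. Its two modes have leading regret terms $\widetilde O(d^2H^2\sqrt T)$ and $\widetilde O(d^2H^{3/2}\sqrt T)$, whereas the minimax rate is $\widetilde\Theta(dH\sqrt T)$ (Zhou et al., 2021; He et al., 2023).

There is a specific reason to suspect that these bounds are loose. ES-LSVI has no elliptical bonus, and a raw value estimate has at most $2d$ parameters. This suggests a regression error of order $\sqrt dH$. The analysis uses $dH$ and inflates the noise to match. The extra $\sqrt d$ arises only because a value-bounding operator depends on the Gram matrix, whose entries must be covered. That operator affects the played action on just logarithmically many steps as $K$ grows, so one might expect it to influence only lower-order terms.

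We show that it determines the leading term. Our contributions, under the conditions of Section 4, are as follows.

- We prove lower bounds of $\widetilde\Omega(d^2H^{3/2}\sqrt T)$ for the absolute mode and $\widetilde\Omega(d^2H^2\sqrt T)$ for the signed mode. They hold for every admissible tuning, a class that contains the original tunings when $H\ge d$. In this regime the factor $\sqrt H$ between the modes belongs to the algorithms themselves.
- We construct a linear MDP, with adaptive initial states, on which the regression error of ES-LSVI is $\Omega(dH)$ in the Gram norm at a constant fraction of the steps. The radius obtained by covering the Gram matrix is therefore attained.
- We show that, with smallest-index tie-breaking, the additive terms $d^4H^4$ and $d^4H^5$ of the original guarantees are also attained by the original tunings, once $T$ exceeds them.

## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The letters $c$ and $C$ denote small and large universal constants, which may change between occurrences. Set $B_h=H-h+1$ and $\iota=\log(dHKm)$, where $m$ is the ensemble size.

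**Linear MDPs.** A linear MDP (Jin et al., 2020) has deterministic rewards $r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[0,1]$ and transitions $P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$. The normalization is
$$\|\phi(s,a)\|_2\le1,\qquad\|\theta_h\|_2\le\sqrt d,\qquad\Big\|\int V\,d\mu_h\Big\|_2\le\sqrt d\,\|V\|_\infty .$$
Put $w_h(V)=\theta_h+\int V\,d\mu_h$, so that $\langle\phi,w_h(V)\rangle=r_h+P_hV$.

**Instances and regret.** An *instance* is a finite linear MDP together with a rule that selects the initial state $s_{k,1}$ from the states and actions of earlier episodes. The rule sees neither the perturbations nor the selected members. Such initial states are allowed by Jin et al. (2020) and by the proofs of Anonymous (2027). If $\pi_k$ is the policy of episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big].$$

## 3 Algorithms

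We recall ES-LSVI with ridge parameter $1$ and thresholds $(\alpha/2,\alpha)$, as in Theorems 2 and 3 of Anonymous (2027). A *tuning* $(m,\eta,\alpha)$ consists of the ensemble size, a noise scale $\eta>0$ and a threshold $\alpha\in(0,1]$.

**Regression and perturbations.** Member $j$ draws $g_h^j\sim\mathcal N(0,\eta^2I)$ for each step and $\xi^j_{i,h}\sim\mathcal N(0,\eta^2)$ for each observed transition. All draws are independent and are kept forever. With $\phi_{i,h}=\phi(s_{i,h},a_{i,h})$ and $\Lambda_{k,h}=I+\sum_{i<k}\phi_{i,h}\phi_{i,h}^\top$, let
$$\hat w^j_{k,h}=\Lambda_{k,h}^{-1}\sum_{i<k}\phi_{i,h}\big[r_{i,h}+V^j_{k,h+1}(s_{i,h+1})\big],\qquad z^j_{k,h}=\Lambda_{k,h}^{-1}\Big(g^j_h+\sum_{i<k}\phi_{i,h}\xi^j_{i,h}\Big).$$
The raw estimate is $\widetilde Q=\langle\phi,\hat w\rangle+\langle\phi,z\rangle$ in the signed mode and $\widetilde Q=\langle\phi,\hat w\rangle+|\langle\phi,z\rangle|$ in the absolute mode.

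**Value bounding.** The *uncertainty* of an action is $u=\|\phi\|_{\Lambda_{k,h}^{-1}}$. Starting from $V^j_{k,H+1}=0$, set
$$Q^j_{k,h}=\nu(u)\widetilde Q^j_{k,h}+(1-\nu(u))B_h,\qquad\nu(u)=\min\{1,\,2(1-u/\alpha)^+\},$$
and $V^j_{k,h}=\max_aQ^j_{k,h}$. We call an action *gated* if $u\ge\alpha$, so that $Q=B_h$. We call it *known* if $u\le\alpha/2$, so that $Q=\widetilde Q$.

**Acting.** Episode $k$ follows the greedy policy of a uniformly drawn member $J_k$. The original description leaves ties open. Throughout this paper they go to the action of smallest index.

## 4 Theoretical Results

### 4.1 Admissible Tunings

Let $\beta$ and $\Gamma$ be the explicit radii in the proofs of Lemmas 5, 6 and 9 of Anonymous (2027), at confidence parameter $1/2$. With $\iota'=\log(dHKm(1+\eta)/\alpha)$, they satisfy
$$dH\le\beta\le CdH\sqrt{\iota'},\qquad\sqrt d\le\Gamma\le C\sqrt{d\iota'}.$$
Put $\rho=\beta+\eta\Gamma$.

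**Lemma 1** (Anonymous, 2027, Lemmas 5–7 and 9). *Suppose $\alpha\rho\le1$. In either mode and on any instance, with probability at least $7/8$, all $k,h,j$ satisfy*
$$\|\hat w^j_{k,h}-w_h(V^j_{k,h+1})\|_{\Lambda_{k,h}}\le\beta,\qquad\|z^j_{k,h}\|_{\Lambda_{k,h}}\le\eta\Gamma,\qquad\|V^j_{k,h}\|_\infty\le2H.$$
*In particular, every action satisfies*
$$|\widetilde Q^j_{k,h}-r_h-P_hV^j_{k,h+1}|\le\rho u.\tag{1}$$

**Definition 1.** A tuning is *admissible* if $m\ge d$ and $\alpha\rho\le\min\{1,H/d\}$.

For $H\ge d$, the second requirement is the boundedness condition $\alpha\rho\le1$ of the original analysis, and both original tunings are admissible. For $H<d$, it asks for a threshold smaller by a factor $H/d$. The definition places no lower bound on $\eta$.

### 4.2 Regret Lower Bounds

**Theorem 1** (Lower bounds for ES-LSVI). *Let $d\ge C\iota$, $H\ge C$ and $K\ge(dH)^8$. For each mode and each admissible tuning, there is an instance on which the following holds with probability at least $2/3$.*

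1. ***Signed mode.*** $\mathrm{Regret}(K)\ge c\,d^2H^2\sqrt T/\iota^{3/2}$.
2. ***Absolute mode.*** $\mathrm{Regret}(K)\ge c\,d^2H^{3/2}\sqrt T/\iota^{3/2}$.

The main ingredient shows that the prescribed noise scales are necessary. Let $\eta_*=dH^{3/2}$ in the signed mode and $\eta_*=dH$ in the absolute mode.

**Theorem 2** (Overfitting through the value-bounding operator). *Let $d\ge C\iota$ and $H\ge C$. Fix a mode and an admissible tuning with $K\ge C\rho^2\alpha^{-2}$. There is an instance on which, with probability at least $2/3$, both of the following hold.*

1. *In some episode $k$, every member $j$ and every step $2\le h\le H/4$ satisfy*
$$\|\hat w^j_{k,h}-w_h(V^j_{k,h+1})\|_{\Lambda_{k,h}}\ge c\,dH.$$
2. *If $\eta\le c_0\eta_*/\sqrt\iota$, where $c_0>0$ is universal, every episode $k>K/2$ has regret at least $c\,\alpha dH^2$.*

**Discussion of Theorems 1 and 2.** For $H\ge d$, Theorem 1 matches both leading terms of Anonymous (2027). Neither a sharper analysis nor an admissible retuning can gain more than logarithmic factors. In the worst case, every admissible signed tuning loses a factor $\widetilde\Omega(\sqrt H)$ to the original absolute tuning.

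The error in Theorem 2 is statistical. Regularization bias is only $O(\sqrt dH)$ under our normalization, and the true parameter is zero in the direction where the error occurs. Part 1 holds for every noise scale.

### 4.3 Regret Analysis

We use three instances, which penalize a small threshold, small noise and large noise. Full proofs are in Appendix B.

**Step 1. A small threshold forces exploration.** Each gated action must be played about $\alpha^{-2}$ times before it loses its default value.

**Proposition 1.** *If $d\ge4$, $H\ge2$ and $\alpha\le1/2$, there is an instance on which both modes surely have regret at least $c\min\{T,\ dH^2\alpha^{-2}\}$.*

The original tunings have $\alpha^{-2}\ge d\eta_*^2$. This gives their additive terms $d^4H^5$ and $d^4H^4$.

**Step 2. Small noise cannot offset overfitting.** Two probe actions, with features $+e_*$ and $-e_*$ in a direction irrelevant to the MDP, lead to one of $\Theta(d^2)$ random *reader* states. Suppose that the readers reached more often from $-e_*$ later receive values higher by $\Omega(H)$. The regression then underestimates the coefficient of $e_*$ by $\Omega(dH)$ times its uncertainty.

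The value-bounding operator can produce this pattern. We split the desired bits into $\Theta(d)$ rows and store each row as a rank-one update of the Gram matrix. A reader has one action for each possible content of its row in which its own bit is $1$. Only a correct guess is gated, so the maximum over actions reveals the bit.

The difficulty is to make the agent write these updates. In a linear MDP, the initial state controls later state distributions through only $d$ parameters, and it cannot dictate later actions. We steer the greedy choice through small, reusable differences between the visit counts of downstream states. Further gated actions act as switches that let us program the steps one at a time.

Finally, the optimal policy must pass through $\Omega(H)$ underestimated features. Their errors add linearly in $H$. Absolute perturbations also add linearly, while signed perturbations grow like $\sqrt H$. This gives the two values of $\eta_*$.

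**Step 3. Large noise causes needless exploration.**

**Proposition 2.** *Let $d\ge C\iota$. For each admissible tuning with $\eta\ge400H$ and $K\ge Cd^3H^3\alpha^{-2}$, there is an instance on which either mode has regret at least $c\,\eta dH\sqrt K/\iota$ with probability at least $2/3$.*

Substituting $\eta\gtrsim\eta_*/\sqrt\iota$ gives the rates of Theorem 1.

## 5 Conclusion

For $H\ge d$, both regret bounds of ES-LSVI are optimal among admissible tunings, up to logarithms. The operator introduced to keep values bounded can itself create regression errors of order $dH$.

Our results do not cover thresholds outside Definition 1, including the original thresholds when $H<d$. They also leave open other ridge parameters, threshold ratios and tie-breaking rules, as well as small action sets and nonadaptive initial states. We have not optimized the constants.

## AI Use Statement

This paper and its proofs were produced by an AI system. They have not been machine-checked.

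## A Related Work

| Algorithm | Leading upper bound | Lower bound |
|---|---|---|
| Best possible | $\widetilde O(dH\sqrt T)$ (He et al., 2023) | $\Omega(dH\sqrt T)$ (Zhou et al., 2021) |
| ES-LSVI, absolute | $\widetilde O(d^2H^{3/2}\sqrt T)$ (Anonymous, 2027) | $\widetilde\Omega(d^2H^{3/2}\sqrt T)$ (Theorem 1) |
| ES-LSVI, signed | $\widetilde O(d^2H^2\sqrt T)$ (Anonymous, 2027) | $\widetilde\Omega(d^2H^2\sqrt T)$ (Theorem 1) |

Table 1: Regret in linear MDPs. The last two lower bounds require the conditions of Theorem 1.

**Value iteration in linear MDPs.** Covering the Gram matrix goes back to Jin et al. (2020), and the value-bounding operator to Zanette et al. (2020). He et al. (2023) remove the covering cost from the leading term with a different algorithm. Zhang et al. (2026) prove an $\Omega(d^2H^3/\Delta_{\min})$ gap-dependent lower bound for a class of algorithms with elliptical bonuses. Their argument tests between transition models, whereas ours produces a large regression error.

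**Randomized exploration in bandits.** Hamidi and Bayati (2020) show that linear Thompson sampling needs inflated noise. Our plan of first biasing the estimate and then hiding the optimal action follows theirs. In bandits the normalized error is always $\widetilde O(\sqrt d)$, so the further factor $\sqrt d$ here needs a mechanism specific to Bellman regression. Kitamura et al. (2026) introduced absolute perturbations with fresh noise. Janz et al. (2026) show that $m\le d/2$ can cause linear regret in bandits, and Hwang and Oh (2026) approach this size by refreshing the ensemble.

**Other borrowed ideas.** Choosing labels according to the signs of sampling errors is a standard attack in adaptive data analysis (Blum and Hardt, 2015). Reading a bit by guessing its row and checking a fingerprint resembles the annotated protocol for INDEX of Chakrabarti et al. (2009).

## B Lower Bounds for Linear MDPs

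### B.1 A Common Format for the Instances

A *lane* specifies, at each step, a reward in $[0,1]$ and a next-state distribution. An action is a vector $\psi=(\pi,v)\in\mathbb R^d$, padded with zeros if necessary. Here $\pi$ is a probability vector over at most $d/2$ lanes, and $v$ is a *tag* with $\|v\|_2\le1$. The reward and transition are the $\pi$-averages of those of the lanes. The tag affects neither.

Take $\phi=\psi/\sqrt2$. On a lane coordinate, let $\theta_h$ and $\mu_h$ be $\sqrt2$ times the lane's reward and distribution. On other coordinates, let them vanish. This defines a normalized linear MDP. A state with few actions repeats its last action to fill the common action set.

From now on we divide $\hat w$, $z$ and $w_h(V)$ by $\sqrt2$ and keep their names. Predictions are then inner products with $\psi$. At a fixed step, with regression targets $Y_i$,
$$G=2I+\sum_i\psi_i\psi_i^\top,\quad u(\psi)=\|\psi\|_{G^{-1}},\quad\hat w=G^{-1}\sum_i\psi_iY_i,\quad z=G^{-1}\Big(\sqrt2g+\sum_i\psi_i\xi_i\Big).$$
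The norm $u$ decreases as data arrive. We also use
$$u(\psi)^2\ge\frac{\langle\psi,v\rangle^2}{v^\top Gv}\quad(v\ne0),\qquad u(\bar\psi)^2\le\frac1n\quad\text{if $\bar\psi$ is the mean of $n$ played vectors.}\tag{2}$$
The first inequality is Cauchy–Schwarz. The second follows from $G\succeq n\bar\psi\bar\psi^\top$. Write $M=\alpha^{-2}$.

Several states list some *exits* followed by one *stay* action. Tie-breaking gives the following rule.

> **(T)** If the stay action and some exit are both gated, the agent plays an exit.

A stay action whose lane has never been used at the current step has $u^2\ge1/2$, so it is gated.

### B.2 Proof of Theorem 1

Both target bounds have the form $c\,\eta_*dH\sqrt K/\iota^{3/2}$ and are at most $c\,d^2H^{5/2}\sqrt K$. Let $C'$ be a large constant.

If $K<C'd^3H^3M$, Proposition 1 gives regret at least $cK/(d^2H)$. This suffices because $\sqrt K\ge d^4H^4$.

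Otherwise $\eta\le\rho\le\sqrt M\le\sqrt K$, so $\iota'\le2\iota$. Suppose $\eta\le c_0\eta_*/\sqrt\iota$. Then $\rho^2\le C(d^2H^2\iota+d\eta_*^2)\le Cd^3H^3$, and Theorem 2 applies. Either its instance or that of Proposition 1 has regret at least
$$c\,dH^2\max\{\alpha K,\alpha^{-2}\}\ge c\,dH^2K^{2/3}\ge c\,d^2H^{5/2}\sqrt K.$$

If instead $\eta>c_0\eta_*/\sqrt\iota$, then $\eta\ge400H$ because $d\ge C\iota$. Proposition 2 gives the claim. ∎

### B.3 Proof of Proposition 1

Lane $\bot$ pays $0$ and leads to an absorbing state whose only action is $(\bot,0)$. Lane $\mathsf{run}$ pays $1$ and leads back to the initial state. That state has $D=\lfloor d/2\rfloor$ exits $(\bot,e_o)$, $o\in[D]$, and the stay action $(\mathsf{run},0)$.

By (2), an exit played at most $M-2$ times at a step is gated there. By (T), the agent first stays at step $h$ only after more than $D(M-2)$ episodes have exited at that step. Hence no episode passes step $\lfloor H/2\rfloor$ until $\lfloor H/2\rfloor D(M-2)$ episodes have elapsed. Each episode that fails to pass it loses at least $H/2$. ∎

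### B.4 Proof of Theorem 2

#### B.4.1 The instance

Let $\varepsilon=\alpha\rho\le\min\{1,H/d\}$, and note that $M\ge\rho^2\ge d^2H^2$. Set
$$\zeta=10^{-3},\quad p=10^{-6},\quad n=\Big\lfloor\frac{pd}{2000}\Big\rfloor,\quad q=\Big\lfloor\frac{\zeta n}4\Big\rfloor,\quad D=\Big\lfloor\frac d4\Big\rfloor,\quad L=\Big\lfloor\frac H4\Big\rfloor,$$
$$\tau=\lceil M\rceil,\quad\omega=\Big\lceil\frac{2\tau}n\Big\rceil,\quad N=\Big\lfloor\frac{\zeta M}8\Big\rfloor,\quad W=2+2\Big\lceil\frac M4\Big\rceil,$$
$$\gamma=\sqrt{(1+\zeta)W/M},\qquad\Delta=(L-1)\zeta qH\alpha/512.$$
For large $d$ and $H$,
$$\tau/2\le W\le0.6M,\quad\gamma\le1,\quad N\ge\max\{q^2,\zeta M/16\},\quad H\alpha<\Delta\le H,\quad\Delta\ge c\,\alpha dH^2.$$

**Tags.** The tag space is the orthogonal sum of switch directions $f_1,\dots,f_D$, a probe direction $e_*$, and a memory space $\mathbb R^q\oplus\mathbb R^n$.

Fix a code $\chi:\{0,1\}^q\to\{\pm1\}^n$ with pairwise Hamming distances at least $n/4$. A greedy choice works, since a ball of radius $n/4$ has at most $2^ne^{-n/8}$ points and $2^q\le e^{n/8}$. Draw independent uniform masks $\kappa_1,\dots,\kappa_q\in\{\pm1\}^n$, to be fixed at the end. With $\odot$ the coordinatewise product, define the unit vectors
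$$y_i(b)=\frac{\kappa_i\odot\chi(b)}{\sqrt n},\qquad x_i(b)=\frac{(e_i,y_i(b))}{\sqrt2},\qquad\bar x_i(b)=\frac{(e_i,-y_i(b))}{\sqrt2}.$$
Then
$$\langle\bar x_i(b),x_i(b)\rangle=0,\qquad\langle\bar x_i(b),x_i(b')\rangle\ge1/4\quad(b\ne b').\tag{3}$$

**States.** In the table, $\ell\in[n]$, $\sigma\in\{\pm1\}$, $i,t\in[q]$, and $v$ ranges over the coordinate vectors of the memory space. The first five rows are the *entry states*, of which there are at most $6n$. The symbol $E$ denotes an entry state.

| State | Actions, in order |
|---|---|
| Base$(\sigma,v)$ | $(\bot,\sigma v)$ |
| Feed$(\ell,\sigma)$ | $(\mathsf{go}(\ell,\sigma),0)$ |
| Write$(i)$ | $\big(\frac1n\sum_\ell\mathsf{go}(\ell,\chi_\ell(b)),\ x_i(b)/4\big)$ for $b\in\{0,1\}^q$ |
| Probe$(\sigma)$ | $(\mathsf{read},\sigma e_*)$ |
| Warm | $(\mathsf{chain},0)$ |
| Counter$(\ell,\sigma)$ | $(\mathsf{end}(\ell,\sigma),0)$ |
| Reader$(i,t)$ | $(\bot,\gamma\bar x_i(b))$ for all $b$ whose bit $t$ is $1$ |
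| Bus$(E)$ | exits $(\mathsf{off}(E),f_o/16)$, $o\in[D]$; stay $(\mathsf{on}(E),0)$ |
| Flush | exits $(\bot,f_o)$, $o\in[D]$; stay $(\mathsf{flush},0)$ |
| Chain | exits $(\bot,f_o/16)$, $o\in[D]$; stay $(\mathsf{chain},\frac{\alpha\sqrt N}4e_*)$ |
| Start | $(\mathsf{chain},0)$; the *safe* action $\big((1-\frac\Delta H)\top+\frac\Delta H\bot,\ 0\big)$ |
| $\bot$ and $\top$ | $(\bot,0)$ and $(\top,0)$, respectively |

**Lanes.** Lanes $\top$ and $\mathsf{chain}$ pay $1$. All others pay $0$.

| Lane | Next state |
|---|---|
| $\bot$, $\mathsf{end}(\ell,\sigma)$ | $\bot$ |
| $\top$ | $\top$ |
| $\mathsf{go}(\ell,\sigma)$ | Counter$(\ell,\sigma)$ |
| $\mathsf{read}$ | a uniformly random one of the $q^2$ readers |
| $\mathsf{on}(E)$ | Bus$(E)$ |
| $\mathsf{off}(E)$ | $E$ with probability $p$, otherwise $\bot$ |
| $\mathsf{flush}$ | Flush |
| $\mathsf{chain}$ | Chain if the current step is less than $L$, otherwise $\top$ |

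There are at most $16n+5\le d/2$ lanes and $D+1+q+n\le d/2$ tag coordinates. The optimal value of Start is $H$, and the safe action has value $H-\Delta$.

**Initial states.** First start $\lceil\rho^2M\rceil$ episodes at each of $\bot$ and $\top$, and then $\lceil16M\rceil$ episodes at Warm. Next run stages $h=1,\dots,L$. In stage $h$, to *deliver* $E$ means to start episodes at Bus$(E)$ until one reaches $E$ at step $h+1$. The *count* of $(\ell,\sigma)$ is the number of visits to Counter$(\ell,\sigma)$ at step $h+2$. Stage $h$ has five parts.

1. For each reader $r$, let $X_r$ be the number of step-$h$ transitions from Probe$(-1)$ to $r$, minus the number from Probe$(+1)$ to $r$. Let bit $t$ of $b_i\in\{0,1\}^q$ be $1$ exactly when $X_{(i,t)}>0$. In stage 1, all $X_r$ are zero.
2. Deliver every Base state $\lceil M/4\rceil$ times.
3. Put $N_i=\tau+2(i-1)\omega$. For $i=1,\dots,q$, in order:
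   - deliver Feed states to raise all counts to $N_i$;
   - deliver Feed states to raise the counts of $(\ell,-\chi_\ell(b_i))$, $\ell\in[n]$, to $N_{i+1}$;
   - deliver Write$(i)$ a total of $\tau$ times.
4. Deliver each Probe state $N$ times, and deliver Warm $\lceil16M\rceil$ times.
5. Start episodes at Flush until none of its exits is gated at step $h$.

This completes the *preparation*. All remaining episodes start at Start.

Since $N_{q+1}+2\le4M$, each stage requests between $\zeta M/16$ and $17M$ deliveries of each entry state.

#### B.4.2 The good event

Draw in advance the randomness for each successive visit to each state at each step. This does not change the law of the process. A visit to a Bus state uses a $p$-coin. A visit to a Write state uses a uniform index $\ell$, whichever action is played. A visit to a Probe state uses a uniform reader. We attach the reward perturbations to visits in the same way.

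Define the $X_r$ and $b_i$ of each stage $h\ge2$ from the first $N$ draws for each probe at step $h$. The lemmas below show that these are the values the rule observes.

For $h\le L$ and each member $j$, define
$$Z^j_h=\frac{\sqrt2g_{\mathsf{chain}}+\sum_{i\le\lceil16M\rceil}\xi_i}{2+\lceil16M\rceil}+\mathbb 1\{h\ge2\}\frac{\alpha\sqrt N}4\cdot\frac{\sqrt2g_*+\sum_{i\le N}(\xi_i^+-\xi_i^-)}{2+2N}.$$
Here $g=g_h^j$, and $\xi_i$ and $\xi_i^\pm$ are that member's perturbations for Warm and Probe$(\pm1)$ at step $h$. These centered Gaussians are independent across $h$ and have variance at most $\eta^2\alpha^2/4$.

Let $\mathcal E$ be the event that Lemma 1 holds together with the following statements, for all relevant indices.

- **(E1)** At each Bus state and step, the first $\lceil16M\rceil$ coins have fewer than $\zeta M/16$ successes. The first $\lceil40M/p\rceil$ coins have at least $17M$.
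- **(E2)** Among the first $\tau$ indices at a Write state and step, none occurs more than $\omega$ times.
- **(E3)** In stages $2,\dots,L$, we have $\sum_rX_r^+\ge q\sqrt N/8$.
- **(E4)** In each stage, $\sum_{i'\ne i}\langle y_i(b_i),y_{i'}(b_{i'})\rangle^2\le\zeta$ for every $i$.
- **(E5)** We have $|Z^j_h|\le\eta\alpha\sqrt\iota$ and $\sum_{h\le L}Z^j_h\le\eta\alpha\sqrt{H\iota}$.

Statements (E1)–(E4) comprise $O(d^2H)$ conditions, each failing with probability at most $e^{-cd}$. For (E1) and (E2), this is the Chernoff bound with $M\ge d^2$. For (E3), it is Lemma 7. For (E4), the strings $b_i$ are independent of the masks, so the $y_i(b_i)$ are independent and uniform, and Lemma 8 applies. Gaussian tails bound the failure probability of (E5) by $3mHe^{-2\iota}$. Since $d\ge C\iota$, we get $\Pr(\mathcal E)\ge2/3$.

By averaging, we can fix masks for which this inequality still holds. The rest of the proof is deterministic on $\mathcal E$, and all statements about estimates hold for every member.

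After the initial episodes at $\bot$ and $\top$, (2) gives $u(\bot,0),u(\top,0)\le\alpha/\rho$ at every step. Summing (1) over steps yields
$$|V_h(\bot)|\le B_h\alpha\le\varepsilon,\qquad|V_h(\top)-B_h|\le B_h\alpha.\tag{4}$$
In particular, an action with reward $0$, successor $\bot$ and $u\le\alpha$ has
$$|\widetilde Q|\le2\varepsilon\le2.\tag{5}$$

#### B.4.3 Reaching a prescribed step

**Lemma 2** (Routing). *During preparation, the agent always exits at Chain. In stage $h$, every Bus episode exits at step $h$, and every Flush episode exits by step $h$. After stage $h$, all Bus and Chain exits are known at step $h$. Preparation takes $O(\rho^2M)$ episodes.*

*Proof.* We use induction over episodes.

*Some exit remains gated.* Consider a step $h\le L$ before part 5 of stage $h$. No Flush action has been played there. Chain is reached there only from Warm at step $h-1$, at most $17M$ times. By (E1), each Bus state exits there at most $41M/p$ times. The total number of exits is therefore at most
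$$17M+246nM/p\le250nM/p\le DM/2.$$
Some tag $f_o/16$ has thus been used at most $M/2$ times. By (2) with $v=(0,f_o)$, every exit with that tag has $u^2\ge1/(512+M/2)\ge1/M$ and is gated.

*The agent does not go too far.* When Chain is visited at a step, Warm has not yet been delivered at that step, so lane $\mathsf{chain}$ is unused there. Rule (T) forces an exit. Likewise, lanes $\mathsf{on}(E)$ and $\mathsf{flush}$ are unused at step $h$ during stage $h$. Part 5 runs only while a Flush exit is gated. So (T) forces every Bus or Flush episode that reaches step $h$ to exit there.

*Exits become known.* After part 5, $u(\bot,f_o)<\alpha$, and hence $u(0,f_o)\le2\alpha$. Each Chain exit then has $u\le\alpha/\rho+\alpha/8\le\alpha/2$.

By (E1), Bus$(E)$ has exited at least $16M$ times at this step. The mean of those vectors is $(\mathsf{off}(E),\bar f/16)$, with $\bar f$ a convex combination of switch directions. It has uncertainty at most $\alpha/4$ by (2). Every exit of Bus$(E)$ consequently has
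$$u\le\alpha/4+u(0,f_o-\bar f)/16\le\alpha/2.$$

*Bus episodes do not exit early.* Take a Bus or Flush episode in stage $h$. Its initial state has estimated value at least $B_h$ at step $h$. By (1), its stay action at a step $h'<h$ has value at least $\min\{B_{h'},V_{h'+1}-1\}$. Backward induction bounds this below by $B_h-(h-h')\ge H/2$. A known Bus exit has value at most $2pH+2<H/2$, so it is not played.

*Length.* By (5), a known Flush exit has value at most $2$, so it is not played either. By (2), a fixed action is played at most $5M$ times at a step before becoming known. There are thus at most $5MDL$ Flush episodes. There are at most $MDL/2$ Bus episodes. With the initial episodes, the total is $O(\rho^2M)$. ∎

Because $K\ge C\rho^2M$, preparation ends within $K/2$ episodes.

#### B.4.4 Writing and reading the memory

**Lemma 3** (Writing). *In stage $h$, every visit to Write$(i)$ plays the action $b_i$.*

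*Proof.* Let $G_0$ be $2I$ plus the outer products, at step $h+1$, of the Base plays and the first $\tau$ plays of each Feed state. Opposite Base tags cancel the cross terms, so $G_0$ is diagonal. Its memory entries equal $W$, and its $\mathsf{go}$ entries are at least $M$. At every visit to a Write state we have $G\succeq G_0$, and each Write action satisfies
$$\|\psi\|^2_{G_0^{-1}}\le\frac1{nM}+\frac1{16W}\le\frac1{4M}.\tag{6}$$
All Write actions are therefore known.

A counter with count $a$ has $u^2=1/(a+2)$, because no other state uses its lane. During writing, $M\le a+2\le4M$. By (5), its value is within $2\varepsilon$ of
$$F(a)=B_{h+2}\Big(2\sqrt{M/(a+2)}-1\Big).$$
On this range, $F'(a)\le-B_{h+2}/(8M)\le-H/(16M)$.

Suppose all earlier visits to Write states in this stage played as claimed. By (E2), the count of $(\ell,\chi_\ell(b_i))$ is at most $N_i+\omega$. The opposite count equals $N_i+2\omega$. Their $F$-values differ by at least $H\omega/(16M)\ge H/(8n)$.

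By (1), the value of action $b$ is within $5\varepsilon/2$ of the average of $F$ over its $n$ counters. If $b\ne b_i$, at least a quarter of its counters are the opposite ones. Thus
$$Q(b_i)-Q(b)\ge\frac H{32n}-5\varepsilon>0,$$
since $\varepsilon\le H/d$ and $n<d/160$. Induction over visits completes the proof. ∎

**Lemma 4** (Reading). *At all times after stage $h$, each reader $r$ satisfies*
$$V_{h+1}(r)\ge B_{h+1}\ \text{ if }X_r>0,\qquad V_{h+1}(r)\le B_{h+1}-\zeta H\ \text{ if }X_r\le0.$$

*Proof.* The only memory tags ever played at step $h+1$ come from the Base and Write visits of stage $h$, and from at most $2N$ reader visits in stage $h-1$. Let $r=(i,t)$.

If $X_r>0$, the action $b_i$ is available at $r$. Take $v=(0,\bar x_i(b_i))$. Lemma 3, (3) and (E4) give
$$v^\top Gv\le W+\frac\tau{64}\sum_{i'\ne i}\langle y_i(b_i),y_{i'}(b_{i'})\rangle^2+2N\le(1+\zeta)W.$$
By (2), this action has $u^2\ge\gamma^2/((1+\zeta)W)=1/M$. It is gated, which proves the first claim.

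If $X_r\le0$, every available action $b$ differs from $b_i$. Take $v=(0,\bar x_i(b))$, and let $\psi_i$ be the vector played at Write$(i)$. We have $G\succeq G_0+\tau\psi_i\psi_i^\top$, and (3) gives $v^\top G_0^{-1}\psi_i\ge1/(16W)$. The Sherman–Morrison formula and (6) give
$$u(v)^2\le\frac1W-\frac{\tau/(256W^2)}{1+\tau/(4M)}\le\frac1W\Big(1-\frac\tau{384W}\Big)\le\frac{1-4\zeta}W.$$
The action's uncertainty is therefore at most
$$\alpha\sqrt{(1+\zeta)(1-4\zeta)}+\alpha/\rho\le(1-\zeta)\alpha.$$
Hence $\nu(u)\ge2\zeta$. By (5), its value is at most $B_{h+1}-2\zeta(B_{h+1}-2)\le B_{h+1}-\zeta H$. ∎

#### B.4.5 Regression error and regret

Consider an episode after preparation, and suppose every earlier visit to Start played the safe action. Those episodes added data only in the coordinates $\top$ and $\bot$.

**Part 1.** Fix $2\le h\le L$. The coordinate $e_*$ has been used at step $h$ only by the two probes, $N$ times each. It forms a one-dimensional block of $G$, with entry $2+2N$. Using $\sum_rX_r=0$, Lemma 4 and (E3), we obtain
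$$\hat w_*=-\frac{\sum_rX_r\big(V_{h+1}(r)-B_{h+1}\big)}{2+2N}\le-\frac{\zeta H\sum_rX_r^+}{2+2N}\le-\frac{\zeta qH}{32\sqrt N}.\tag{7}$$
The population coefficient of a tag is zero. The error in the Gram norm is thus at least $|\hat w_*|\sqrt{2+2N}\ge\zeta qH/32$. Taking the first episode after preparation proves part 1.

**Part 2.** At every step $h\le L$, lane $\mathsf{chain}$ has been used only by Warm. It forms a one-dimensional block with entry $2+\lceil16M\rceil$. The first action of Start and the stay actions of Chain therefore have $u^2\le\alpha^2/16+\alpha^2/32$ and are known. Their perturbations are exactly the $Z_h^j$.

Let $U_1$ be the estimated value of the first action of Start. For $2\le h\le L$, let $U_h$ be that of the stay action of Chain at step $h$. Put $U_{L+1}=V_{L+1}(\top)$, which exceeds $2$ by (4).

Chain exits have value at most $2$, by Lemma 2 and (5). Backward induction with (1) now shows that $U_h\ge U_{h+1}+1/2>2$ and $V_h(\text{Chain})=U_h$ for $2\le h\le L$.

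The fitted coefficient of $\mathsf{chain}$ at step $h$ is the positive target $1+U_{h+1}$ multiplied by a factor less than one. By (7), the tag lowers the reference prediction by at least $\zeta qH\alpha/128$ at each of the steps $2,\dots,L$. Summing over steps and using (4) gives
$$U_1\le H+H\alpha-4\Delta+Z^j,$$
where $Z^j=\sum_{h\le L}Z_h^j$ in the signed mode and $Z^j=\sum_{h\le L}|Z^j_h|$ in the absolute mode.

In both modes, (E5) gives $Z^j\le\alpha dH^2\cdot\eta\sqrt\iota/\eta_*$. This is at most $\Delta$ when $\eta\le c_0\eta_*/\sqrt\iota$ and $c_0$ is small enough.

The safe action has $u\le\alpha/\rho$. By (1) and (4), its estimated value is at least $H-\Delta-H\alpha$. Since $H\alpha<\Delta$, this exceeds $U_1$ for every member. By induction, the agent plays the safe action in every episode after preparation and loses $\Delta\ge c\,\alpha dH^2$ each time. ∎

### B.5 Proof of Proposition 2

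In this section let $q=\lfloor c_1d/\iota\rfloor$, with $c_1$ a small constant, and let $\Delta=\eta q/(400\sqrt K)$. Since $\eta\le\sqrt M$, we have $\Delta\le1$.

There is one state and two lanes: $\mathsf{hi}$ pays $1/2$ and $\mathsf{lo}$ pays $0$. The actions are $(\mathsf{lo},0)$ and, for $x\in\{0,\pm1\}^q$,
$$\psi_x=\Big(\big(1-\tfrac{\Delta\|x\|_1}q\big)\mathsf{hi}+\tfrac{\Delta\|x\|_1}q\,\mathsf{lo},\ \ x/\sqrt q\Big).$$
Playing $x$ loses $\Delta\|x\|_1/(2q)$. Playing $(\mathsf{lo},0)$ loses at least as much as any $x$.

Only $q+2$ coordinates are used and $m\ge d$, so Lemma 5 applies at each step with $\delta=1/(8H)$. We work on these events and that of Lemma 1. Together they have probability at least $3/4$.

**Quiet episodes.** Call an episode *quiet* if every action it plays has $u\le\alpha/4$. By Lemma 6, at most $32dHM\iota\le K/40$ episodes are not quiet.

In a quiet episode, (1) gives $V_h\le V_{h+1}+3/4$ for the selected member. Hence $V_h<B_h$, and no action is gated. Each $Q$ is a convex combination of $\widetilde Q$ and $B_h$ and lies below $B_h$, so $\widetilde Q\le Q$. Equality holds for the played action, which therefore maximizes $\widetilde Q$. In either mode, it maximizes $\langle\psi,w\rangle$ for some $w\in\{\hat w+z,\hat w-z\}$.

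Both pure lanes are actions and are not gated, so Lemma 1 gives $|w_{\mathsf{hi}}-w_{\mathsf{lo}}|\le3$. If the played action is some $x$, it follows that
$$|w_\ell|>3\Delta/\sqrt q\quad\Longrightarrow\quad x_\ell\ne0.\tag{8}$$

**Many coordinates are large.** For a tag coordinate $\ell$, let $\sigma_\ell=u(0,e_\ell)$. By (2), $\sigma_\ell^2\ge1/(2+K/q)\ge q/(2K)$.

The targets are noiseless, so $\hat w-w^\circ=-2G^{-1}w^\circ$, where $w^\circ$ is the population vector. This vector has only two nonzero entries, both on lanes and of size at most $2H+1/2$. Therefore $|\hat w_\ell|\le5H\sigma_\ell$.

If $z_\ell\ge\eta\sigma_\ell/40$, then $\eta\ge400H$ gives
$$|w_\ell|\ge\frac{\eta\sigma_\ell}{80}\ge\frac\eta{80}\sqrt{\frac q{2K}}>\frac{3\Delta}{\sqrt q}.$$

Let $R_k\in[0,1]$ be the fraction of pairs $(h,\ell)$ at which the selected member satisfies $z_\ell\ge\eta\sigma_\ell/40$. By (8), a quiet episode loses at least $\Delta HR_k/2$. By Lemma 5, the mean of $R_k$ given everything before the draw of $J_k$ is at least $1/10$.

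Azuma's inequality gives $\sum_kR_k\ge K/10-K/40$, apart from an additional event of probability $e^{-cK}$. Removing the episodes that are not quiet leaves
$$\mathrm{Regret}(K)\ge\Delta HK/40\ge c\,\eta dH\sqrt K/\iota.\qquad∎$$

## C Auxiliary Lemmas

**Lemma 5** (Janz et al., 2026; see Lemma 11 of Anonymous, 2027). *Fix a step, and suppose all features lie in a coordinate subspace of dimension $d'$, where $2\le d'\le K$. Let $\delta\in(0,1/2)$ and $m\ge Cd'\log(K/\delta)$. With probability at least $1-\delta$, in every episode $k\le K$ and for every $\psi$ in that subspace, at least $m/10$ members satisfy $\langle\psi,z^j\rangle\ge\eta\,u(\psi)/40$.*

**Lemma 6** (Abbasi-Yadkori et al., 2011, Lemmas 10 and 11). *At each step, $\sum_{k\le K}\|\phi_{k,h}\|^2_{\Lambda_{k,h}^{-1}}\le2d\log(1+K/d)$.*

**Lemma 7.** *Let $q\ge2$ and $N\ge q^2$. Draw two independent samples of $N$ independent uniform points from a set of size $q^2$. Let $X_r$ be the difference between their counts at $r$. Then $\sum_rX_r^+\ge q\sqrt N/8$ with probability at least $1-e^{-q^2/64}$.*

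*Proof.* Each $X_r$ is a sum of $N$ independent symmetric $\{0,\pm1\}$-valued variables. Its variance $s^2=2Nq^{-2}(1-q^{-2})$ is at least $N/q^2\ge1$, and $\mathbb EX_r^4\le s^2+3s^4\le4s^4$. Hölder's inequality gives $\mathbb E|X_r|\ge s^3/\sqrt{\mathbb EX_r^4}\ge s/2$. By symmetry, $\mathbb E\sum_rX_r^+\ge q\sqrt N/4$. Changing one of the $2N$ points changes the sum by at most $1$, so McDiarmid's inequality gives the claim. ∎

**Lemma 8.** *Let $y_1,\dots,y_q$ be independent and uniform on $\{\pm n^{-1/2}\}^n$, with $q\le\zeta n/4$. For each $i$,*
$$\Pr\Big(\sum_{i'\ne i}\langle y_i,y_{i'}\rangle^2>\zeta\Big)\le e^{-\zeta n/8}.$$

*Proof.* Given $y_i$, the inner products are independent averages of $n$ random signs. For such an average $Y$ and an independent standard Gaussian $g$,
$$\mathbb Ee^{nY^2/4}=\mathbb Ee^{gY\sqrt{n/2}}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
Markov's inequality bounds the probability by $2^{q/2}e^{-\zeta n/4}\le e^{-\zeta n/8}$. ∎
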